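# The Cost of Computing the Lipschitz Modulus of the Optimal Value in Linear Programming Without Slater Points

Claude

*Autonomous unpublished manuscript*

**Abstract** Gisbert, Cánovas, Parra and Toledo obtained an exact formula, free of constraint qualifications, for the Lipschitz modulus of the optimal value of a linear program under feasible right-hand side perturbations. We determine how efficiently this modulus can be evaluated when there are $m$ constraints and the nominal feasible set has a fixed codimension $r\ge2$. First, $O(m^{r-1})$ calmness moduli, taken at nearby points which do not depend on the objective function, suffice to recover it, and an example shows that this order is necessary. Secondly, for rational data, and up to factors polynomial in the number of variables, the bit length and $\log m$, the modulus can be computed in time $m^r$ and approximated to any fixed relative accuracy in time $m^{r-1}$. Under the Strong Exponential Time Hypothesis, the first exponent is optimal. For $r\ge3$ so is the second, even if an error factor exponential in the bit length is allowed. The same exponents hold under canonical perturbations when the optimal set is bounded and the variables carry the maximum norm.

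**Keywords** Lipschitz modulus · Optimal value · Linear programming · Calmness · Fine-grained complexity

**Mathematics Subject Classification** 90C31 · 90C05 · 49J53 · 68Q17

## 1 Introduction

This paper studies the work needed to evaluate the Lipschitz modulus of the optimal value of a linear programming (LP) problem. Our starting point is a theorem of Gisbert, Cánovas, Parra and Toledo [1]. When the optimal value is restricted to its domain, its Lipschitz modulus under right-hand side (RHS) perturbations equals $k^+$, the largest $\ell_1$-norm of a basic optimal dual solution. No Slater point is required, and only the nominal data are involved. On account of the latter fact, the formula is presented in [1] as implementable.

If a Slater point exists, the dual optimal set is a polytope and $k^+$ is the value of a single LP problem. Otherwise that set is unbounded, and the formula asks for its largest vertex. We show that the cost of finding this value is governed by the codimension $r$ of the nominal feasible set, that is, the number of independent equations hidden in the $m$ constraints. The table summarizes our results for fixed $r\ge2$. Here $L$ bounds $\log_2m$ and the bit length of each coefficient. Running times omit factors polynomial in $L$ and in the number $n$ of variables, and SETH is the Strong Exponential Time Hypothesis.

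| Task | Upper bound | Lower bound |
|---|---|---|
| Recovering the modulus, for all objectives, as a maximum of calmness moduli | $2\binom{m}{r-1}$ points | order $m^{r-1}$ points, unconditionally |
| Computing the modulus exactly | time $m^r$ | no smaller exponent under SETH |
| Approximating the modulus | time $m^{r-1}$ for any fixed relative error | for $r\ge3$, no smaller exponent under SETH, even within a factor $2^{L/2}$ |

In the same convention, the nominal problem itself is solved in time $m$. Thus, under SETH, two hidden equations already make its Lipschitz modulus harder to compute than its solution.

The closest antecedents on the moduli are [1] and the study of calmness in [2]. Following Li [3], paper [1] bounds the Lipschitz modulus by means of a calmness constant valid on a whole neighborhood. The first row of the table says how many points that strategy has to inspect in order to be exact under RHS perturbations. Further formulas are given in [4], for tilt perturbations and global moduli, and in [5], through subdifferentials.

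On the computational side, optimizing a linear function over the vertices of an unbounded polyhedron is strongly NP-hard [6]. Related hardness results concern bounds on dual vertices in bilevel optimization [7] and Lipschitz constants of solution maps of quadratic programs [8]. These results do not address fixed codimension, for which we know of no earlier tight bounds.

Several of our tools have precedents. Covering a system by strictly feasible subsystems is the method of Peña, Vera and Zuluaga [9] for Hoffman constants. Fixing all but two vertices of a simplex and finding the last two by range searching is due to Cardinal and Ooms [10]; see also [11]. Geometric grids are standard in approximation schemes [12], and the encoding of sums by points on parallel lines goes back to [13].

Section 2 introduces the model and the results we quote. Section 3 expresses the Lipschitz modulus through finitely many calmness moduli and derives the exact algorithm. Section 4 contains the approximation scheme. Section 5 proves the three lower bounds, all from one configuration of vectors, and Sect. 6 gives some conclusions.

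## 2 Preliminaries and Main Goals

### 2.1 The Parameterized Model

Consider the problem
$$
\text{minimize } c'x\quad\text{subject to}\quad a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\},
$$
where the nonzero vectors $a_t\in\mathbb R^n$ are fixed. We write $\mathcal F(b)$ for the feasible set, $\mathcal F^{\rm op}(c,b)$ for the optimal set, and $T_b(x)$ for the set of indices active at $x$. The problem is solvable exactly when
$$
c\in C:=-\operatorname{cone}\{a_t:t\in T\}\quad\text{and}\quad b\in\operatorname{dom}\mathcal F:=\{b:\mathcal F(b)\ne\emptyset\}.
$$
Its optimal value defines a finite function $\vartheta^R$ on $C\times\operatorname{dom}\mathcal F$, and we put $\vartheta_c^R:=\vartheta^R(c,\cdot)$. As in [1], RHS perturbations are measured by $\|b\|_\infty$, and canonical ones by $\max\{\|c\|_*,\|b\|_\infty\}$, where $\|\cdot\|_*$ is dual to the norm of the variables.

For $S\subset T$, let $\operatorname{span}S:=\operatorname{span}\{a_t:t\in S\}$, and call $S$ *independent* if these vectors are linearly independent. Given any $x\in\mathcal F^{\rm op}(c,b)$, the dual optimal set is
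$$
\Lambda(c,b)=\Big\{\lambda\in\mathbb R^T_+:\ \sum_t\lambda_ta_t=-c,\ \operatorname{supp}\lambda\subset T_b(x)\Big\}.
$$
A multiplier $\lambda$ is *basic* if its support is independent. The supports of the basic elements of $\Lambda(c,b)$ are the minimal KKT index sets of [1], so the constant of that paper is
$$
k^+(c,b)=\max\{\|\lambda\|_1:\lambda\in\Lambda(c,b)\text{ basic}\}.
$$

For a nominal $\bar b\in\operatorname{dom}\mathcal F$, define
$$
I:=\{t\in T:a_t'x=\bar b_t\text{ for all }x\in\mathcal F(\bar b)\},\qquad W:=\operatorname{span}I.
$$
The *codimension* of the problem is $r:=\dim W=n-\dim\mathcal F(\bar b)$. We fix a relative interior point $\hat x$ of $\mathcal F(\bar b)$, which satisfies strictly every constraint outside $I$. The Slater constraint qualification (SCQ) holds at $\bar b$ if and only if $r=0$.

### 2.2 Main Goals

For a real function $f$, with all arguments taken in its domain and $0/0:=0$, the Lipschitz and calmness moduli are
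$$
\operatorname{lip}f(\bar z)=\limsup_{z,\tilde z\to\bar z}\frac{|f(z)-f(\tilde z)|}{\|z-\tilde z\|},\qquad
\operatorname{clm}f(\bar z)=\limsup_{z\to\bar z}\frac{|f(z)-f(\bar z)|}{\|z-\bar z\|}.
$$
Clearly $\operatorname{clm}f\le\operatorname{lip}f$. We call a finite set $\mathcal B\subset\operatorname{dom}\mathcal F$ a *test set* at $\bar b$ if
$$
\operatorname{lip}\vartheta_c^R(\bar b)=\max_{b\in\mathcal B}\operatorname{clm}\vartheta_c^R(b)\quad\text{for all }c\in C. \tag{1}
$$

Our first goal is to find how large a test set has to be. The second is to find the best exponent of $m$ in the time needed to compute or approximate $\operatorname{lip}\vartheta_{\bar c}^R(\bar b)$.

In statements about algorithms, the data are rational and $r$ is fixed. We let $L$ be the maximum of $\lceil\log_2m\rceil$ and the bit lengths (numerator plus denominator) of the coefficients. The notation $O^*(m^s)$ means $m^s$ times a polynomial in $n$ and $L$, which may depend on $r$.

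### 2.3 Antecedents on Moduli and Complexity

**Theorem 2.1** [1, Theorem 3.1, Corollary 3.1 and Theorem 5.2] *Let $(c,b)$ be solvable.*

(i) $\operatorname{lip}\vartheta_c^R(b)=k^+(c,b)$.

(ii) *If SCQ holds at $b$, then $\operatorname{clm}\vartheta_c^R(b)=k^+(c,b)$.*

(iii) *If $\mathcal F^{\rm op}(c,b)$ is bounded, then $\operatorname{lip}\vartheta^R(c,b)=k^+(c,b)+\max\{\|x\|:x\in\mathcal F^{\rm op}(c,b)\}$.*

We need two algorithmic facts.

(A1) An LP problem with $O(m)$ inequalities in $O(n)$ variables can be solved, together with its dual, in time $O^*(m)$. The affine hull of its feasible set can be found in the same time. This follows from the oracle-polynomial algorithms of [14, Sects. 6.4 and 6.5], since one scan of the constraints answers a separation query. In particular, $I$ and an optimal solution can be found in time $O^*(m)$.

(A2) Given $m$ points and $m$ axis-parallel boxes in $\mathbb R^r$, possibly open or unbounded on some sides, range trees decide whether some box contains some point using $O(m\log^rm)$ operations [15, Chap. 5].

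SETH [16] states that, for each $\delta>0$, there is a clause width for which satisfiability of CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\delta)\nu})$. Write $[N]:=\{1,\dots,N\}$, and let $e_j$ and $\mathbf 1$ denote the unit vectors and the all-ones vector of the space at hand. In the *$r$-orthogonal vectors problem* ($r$-OV), we are given $u_{j,s}\in\{0,1\}^d$ for $j\in[r]$ and $s\in[N]$. An instance is *positive* if some $s_1,\dots,s_r\in[N]$ satisfy
$$
u_{1,s_1}+\dots+u_{r,s_r}\le(r-1)\mathbf 1. \tag{2}
$$
The next result combines the reduction of Williams [17] with the sparsification lemma [18]; see [19] for general $r$.

**Theorem 2.2** *Assume SETH, and let $r\ge2$ and $\delta>0$. Then $r$-OV with $d=\lceil\log_2^2N\rceil$ cannot be decided in time $O(N^{r-\delta})$.*

## 3 Exact Computation Through Calmness Moduli

This section establishes the first two upper bounds. Call $H\subset I$ *strict* if some $v\in\mathbb R^n$ satisfies $a_t'v<0$ for all $t\in H$. Independent subsets of $I$ are strict. For $c\in C$, put
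$$
\Lambda_H:=\{\lambda\in\Lambda(c,\bar b):\ I\cap\operatorname{supp}\lambda\subset H\}.
$$

**Lemma 3.1** *If $H$ is strict, then $\Lambda_H$ is a possibly empty polytope whose vertices are basic.*

*Proof* For small $\alpha>0$, the point $\tilde x:=\hat x+\alpha v$ satisfies strictly all constraints indexed by $H\cup(T\setminus I)$. If $\bar x$ is optimal and $\lambda\in\Lambda_H$, then
$$
\sum_t\lambda_t(\bar b_t-a_t'\tilde x)=\sum_t\lambda_ta_t'(\bar x-\tilde x)=c'(\tilde x-\bar x).
$$
Hence $\Lambda_H$ is bounded. It is a polyhedron in standard form, so its vertices have independent supports. □

**Theorem 3.1** *Let $\bar b\in\operatorname{dom}\mathcal F$ have codimension $r\ge1$.*

(i) *Every neighborhood of $\bar b$ contains a test set with at most $2\binom m{r-1}$ points, all of which satisfy SCQ.*

(ii) *For fixed $r$ and rational data with $\bar c\in C$, the modulus $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)$ can be computed in time $O^*(m^r)$.*

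*Proof* Let $R\subset I$ be independent with $|R|=r-1$. Up to positive scaling, there are two nonzero vectors $u\in W$ orthogonal to $\operatorname{span}R$. Each of them gives a set
$$
H:=R\cup\{t\in I:a_t'u<0\}.
$$
Let $\mathcal H$ be the family of all these sets, so that $|\mathcal H|\le2\binom m{r-1}$.

Each $H\in\mathcal H$ is strict: take $v=u+\alpha v_R$, where $a_t'v_R=-1$ on $R$ and $\alpha>0$ is small. Moreover, every independent $S\subset I$ lies in some $H\in\mathcal H$. To see this, extend $S$ within $I$ to a basis of $W$, remove one index to obtain $R$, and choose the sign of $u$ so that the removed index belongs to $H$.

(i) For $\eta>0$, obtain $b^H$ from $\bar b$ by adding $\eta$ to the coordinates in $I\setminus H$. Then $\hat x+\alpha v$ is a Slater point for $b^H$ when $\alpha>0$ is small.

Let $c\in C$, let the basic multiplier $\lambda$ attain $k^+(c,\bar b)$, and choose $H\in\mathcal H$ containing $I\cap\operatorname{supp}\lambda$. An optimal solution for $(c,\bar b)$ remains feasible for $b^H$, with $\operatorname{supp}\lambda$ still active. Thus $\lambda\in\Lambda(c,b^H)$ and $k^+(c,b^H)\ge k^+(c,\bar b)$.

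For the opposite inequality, fix $D\subset T$. The set of those $b$ for which $D\subset T_b(x)$ at some $x\in\mathcal F(b)$ is a polyhedral cone, hence closed. Therefore, if $\eta$ is small, each of these finitely many cones which contains some $b^H$ also contains $\bar b$. By the KKT conditions, $\Lambda(c,b^H)\subset\Lambda(c,\bar b)$ for all $H\in\mathcal H$ and all $c\in C$. Theorem 2.1(i) and (ii) now give (1) for $\mathcal B=\{b^H:H\in\mathcal H\}$.

(ii) By Lemma 3.1 and the covering property of $\mathcal H$,
$$
k^+(\bar c,\bar b)=\max\Big\{\sum_t\lambda_t:\ \lambda\in\Lambda_H,\ H\in\mathcal H\Big\}.
$$
This requires $O(m^{r-1})$ applications of (A1). □

**Example 3.1** In [1, Example 3.1], one minimizes $x$ subject to $-x\le0$, $-2x\le0$ and $2x\le0$. The Lipschitz modulus is $1$, whereas the calmness modulus is $1/2$. Here $r=1$, and our test set consists of $(0,0,\eta)'$ and $(\eta,\eta,0)'$. The calmness moduli at these points are $1$ and $1/2$, respectively.

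## 4 Approximation of the Lipschitz Modulus

We now save a factor $m$ at the price of a small relative error. This leaves time for only about $m^{r-2}$ LP problems of full size, so each of them must serve many bases. Throughout the section, $r\ge2$, the problem $(\bar c,\bar b)$ is solvable, $\bar x$ is optimal, and $J:=T_{\bar b}(\bar x)\setminus I$. Define
$$
y(\mu):=-\bar c-\sum_{t\in J}\mu_ta_t,\qquad P:=\{\mu\in\mathbb R^J_+:y(\mu)\in W\}.
$$
Since $\hat x-\bar x$ is orthogonal to $W$, every $\mu\in P$ satisfies $\sum_t\mu_t(\bar b_t-a_t'\hat x)=\bar c'(\hat x-\bar x)$. Hence $P$ is a polytope.

Let $\kappa_j$ be the largest $\ell_1$-norm of a basic $\lambda\in\Lambda(\bar c,\bar b)$ with $|I\cap\operatorname{supp}\lambda|\le j$, or $0$ if there is none. Thus $\kappa_r=k^+(\bar c,\bar b)$.

Suppose that $S\subset I$ is independent, $\mu\in P$ and $y(\mu)\in\operatorname{span}S$. We denote by $\varphi^S(\mu)$ the coordinate vector of $y(\mu)$ with respect to $(a_t)_{t\in S}$, and set
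$$
V_S(\mu):=\sum_{t\in J}\mu_t+\sum_{t\in S}\varphi_t^S(\mu).
$$
If $\varphi^S(\mu)\ge0$, then $\mu$ and $\varphi^S(\mu)$ together form an element of $\Lambda_S$. So, by Lemma 3.1,
$$
\varphi^S(\mu)\ge0\quad\Longrightarrow\quad V_S(\mu)\le\kappa_{|S|}. \tag{3}
$$

With each independent $R\subset I$ of size $r-2$ we associate a small family $\mathcal S_R$ of segments in $P$. Let $\ell_R(y)$ be the sum of the coordinates, with respect to $(a_t)_{t\in R}$, of the Euclidean projection of $y$ onto $\operatorname{span}R$. Choose a linear map $p_R:W\to\mathbb R^2$ with kernel $\operatorname{span}R$ and polynomial bit length. Consider on $P$ the affine functions
$$
f_0(\mu):=\sum_{t\in J}\mu_t+\ell_R(y(\mu)),\qquad (f_1(\mu),f_2(\mu)):=p_R(y(\mu)).
$$
By Cramer's rule, there is an integer $E$, polynomial in $n$ and $L$, with the following property. Whenever $\mu$ is the $J$-part of a basic element of $\Lambda(\bar c,\bar b)$, each of $|f_0(\mu)|$ and $|f_1(\mu)|$ is zero or lies in $[2^{-E},2^E]$.

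Let $\theta$ be the reciprocal of a positive integer. All such values of $f_0$ and $f_1$ are covered by the intervals
$$
\{0\},\qquad \pm2^{-E}\big[(1+\theta)^l,(1+\theta)^{l+1}\big],\quad l=0,\dots,2E/\theta.
$$
Each pair $(U_0,U_1)$ of these intervals defines a *cell*
$$
\{\mu\in P:f_0(\mu)\in U_0,\ f_1(\mu)\in U_1\}.
$$
In each nonempty cell, choose a minimizer and a maximizer of $f_2/f_1$, or of $f_2$ if $U_1=\{0\}$, and put the segment joining them in $\mathcal S_R$.

The Charnes–Cooper transformation [20] turns these fractional problems into LP problems with $O(n)$ equations and $O(m)$ nonnegative variables. By (A1), $\mathcal S_R$ is computed in time $m\cdot\operatorname{poly}(n,L,1/\theta)$. It has $O(E^2/\theta^2)$ members.

**Lemma 4.1** *Let $\lambda\in\Lambda(\bar c,\bar b)$ be basic, and suppose that $S:=I\cap\operatorname{supp}\lambda$ has $r-1$ or $r$ elements. Then there are a set $R\subset S$ of size $r-2$ and a point $\tilde\mu$ on a segment of $\mathcal S_R$ such that*
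$$
y(\tilde\mu)\in\operatorname{span}S\quad\text{and}\quad V_S(\tilde\mu)\ge(1-2r\theta)\|\lambda\|_1.
$$

*Proof* Among the subsets of $S$ of size $r-2$, choose $R$ so that $(a_s)_{s\in R}$ spans a parallelepiped of maximal Euclidean volume. Let $t\in S\setminus R$, and let $\sum_{s\in R}\gamma_sa_s$ be the projection of $a_t$ onto $\operatorname{span}R$. Projections do not increase volume, so replacing $a_s$ by $a_t$ multiplies the volume by at least $|\gamma_s|$. Hence $|\gamma_s|\le1$ for all $s\in R$, and
$$
|1-\ell_R(a_t)|\le r-1.
$$

On the points of $P$ where $V_S$ is defined, we have
$$
V_S=f_0+\psi,\qquad\text{where }\ \psi:=\sum_{t\in S\setminus R}(1-\ell_R(a_t))\,\varphi^S_t.
$$
Let $\mu$ be the $J$-part of $\lambda$. Then $V_S(\mu)=\|\lambda\|_1$ and $|\psi(\mu)|\le(r-1)\|\lambda\|_1$, which gives $|f_0(\mu)|\le r\|\lambda\|_1$.

The point $\mu$ belongs to a cell. By the intermediate value theorem, the segment of that cell contains a point $\tilde\mu$ with the same value of $f_2/f_1$ as $\mu$ (of $f_2$, if $U_1=\{0\}$). Both points lie in the cell, so there are $\alpha_0,\alpha_1\in[1-\theta,1+\theta]$ with
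$$
f_0(\tilde\mu)=\alpha_0f_0(\mu),\qquad p_R(y(\tilde\mu))=\alpha_1p_R(y(\mu)).
$$
The second equality says that $y(\tilde\mu)-\alpha_1y(\mu)\in\operatorname{span}R$. Therefore $y(\tilde\mu)\in\operatorname{span}S$ and $\psi(\tilde\mu)=\alpha_1\psi(\mu)$. Consequently,
$$
V_S(\tilde\mu)\ge\|\lambda\|_1-\theta\big(|f_0(\mu)|+|\psi(\mu)|\big)\ge(1-2r\theta)\|\lambda\|_1.\qquad\square
$$

The next lemma, which follows the approach of [10], completes $R$ to a basis without listing all pairs of indices.

**Lemma 4.2** *Let $R\subset I$ be independent of size $r-2$, and let $y\in W$ be rational. Consider the representations $y=\sum_{t\in S}\varphi_ta_t$ in which $R\subset S\subset I$, the set $S$ is independent of size $r$, and all $\varphi_t>0$. One can find the largest value of $\sum_t\varphi_t$, or detect that there is no such representation, in time $m$ times a polynomial in $n$, $L$ and the bit length of $y$.*

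*Proof* There is no such representation if $y\in\operatorname{span}R$. Otherwise, choose $z$ so that $z$, $y$ and $(a_s)_{s\in R}$ form a basis of $W$. For $t\in I$, let $\nu_t$ be the $z$-coordinate of $a_t$.

A representation with $S=R\cup\{g,h\}$ satisfies $\varphi_g\nu_g+\varphi_h\nu_h=0$. Independence excludes $\nu_g=\nu_h=0$, so we may assume that $\nu_g>0>\nu_h$. For $\nu_t\ne0$, write
$$
\frac{a_t}{|\nu_t|}=\pm z+\sigma_ty+\sum_{s\in R}\omega_{ts}a_s,\qquad \chi_t:=\frac1{|\nu_t|}-\sum_{s\in R}\omega_{ts}.
$$
Whenever $\nu_g>0>\nu_h$, we have
$$
(\sigma_g+\sigma_h)\,y=\frac{a_g}{|\nu_g|}+\frac{a_h}{|\nu_h|}-\sum_{s\in R}(\omega_{gs}+\omega_{hs})a_s,
$$
and $R\cup\{g,h\}$ is independent if and only if $\sigma_g+\sigma_h\neq0$. Thus the pair $(g,h)$ gives a representation with $\sum_t\varphi_t\ge\tau$ exactly when
$$
\sigma_h>-\sigma_g,\qquad \omega_{hs}<-\omega_{gs}\ \ (s\in R),\qquad \chi_h-\tau\sigma_h\ge\tau\sigma_g-\chi_g.
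$$
These conditions say that a point of $\mathbb R^r$ determined by $h$ lies in a box determined by $g$. So (A2) decides whether such a pair exists. The maximum is a rational number of polynomial bit length, and bisection on $\tau$ followed by rational reconstruction finds it. □

**Theorem 4.1** *Fix $r\ge2$. Given a solvable rational problem $(\bar c,\bar b)$ of codimension $r$ and $0<\varepsilon<1$, one can compute, in time $m^{r-1}\operatorname{poly}(n,L,1/\varepsilon)$, a number $\tilde k$ such that*
$$
(1-\varepsilon)\operatorname{lip}\vartheta^R_{\bar c}(\bar b)\le\tilde k\le\operatorname{lip}\vartheta^R_{\bar c}(\bar b).
$$

*Proof* Take $\theta:=1/\lceil4r/\varepsilon\rceil$ and construct the $O(m^{r-2})$ families $\mathcal S_R$. At each endpoint $\mu$ of a segment, store $y(\mu)$ and $\sum_t\mu_t$. Then compute the following three numbers, with empty maxima set to $0$.

- The number $\kappa_{r-2}$. This takes one LP problem over $\Lambda_S$ for each independent $S\subset I$ with $|S|\le r-2$.
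- The largest value $\beta_{r-1}$ of $V_S(\mu)$, where $S=R\cup\{g\}\subset I$ is independent of size $r-1$, $\mu$ lies on a segment of $\mathcal S_R$, $y(\mu)\in\operatorname{span}S$ and $\varphi^S(\mu)\ge0$. For each $R$, $g$ and segment, this is an LP problem with one variable and $O(r)$ constraints.
- The largest value $\beta_r$ of $V_S(\mu)$, where $R\subset S\subset I$, $S$ is independent of size $r$, $\mu$ is an endpoint of a segment of $\mathcal S_R$, and all coordinates of $\varphi^S(\mu)$ are positive. This takes one application of Lemma 4.2 for each $R$ and endpoint.

All steps fit within the stated time. Put $\tilde k:=\max\{\kappa_{r-2},\beta_{r-1},\beta_r\}$. By (3), $\tilde k\le\kappa_r$. We claim that
$$
(1-2r\theta)\kappa_j\le\max\{\beta_j,\kappa_{j-1}\},\qquad j=r-1,r. \tag{4}
$$

To prove this, we may assume that $\kappa_j>\kappa_{j-1}$. Then $\kappa_j$ is attained at a basic $\lambda$ for which $S:=I\cap\operatorname{supp}\lambda$ has exactly $j$ elements. Let $\mu$ be its $J$-part, and take $R$ and $\tilde\mu$ from Lemma 4.1. If $j=r$, then $V_S$ is affine on all of $P$, so we may replace $\tilde\mu$ by an endpoint of its segment without decreasing $V_S(\tilde\mu)$.

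If all coordinates of $\varphi^S(\tilde\mu)$ are positive, then $\beta_j\ge V_S(\tilde\mu)$, and (4) holds. Otherwise, move along the segment from $\mu$ to $\tilde\mu$ until a coordinate of $\varphi^S$, say the one indexed by $t$, first vanishes. At that point $\varphi^S\ge0$ and, since $V_S$ is affine, $V_S\ge(1-2r\theta)\kappa_j$. Applying (3) to $S\setminus\{t\}$ gives (4) again.

Using (4) twice, we obtain $\tilde k\ge(1-2r\theta)^2\kappa_r\ge(1-\varepsilon)\kappa_r$. Theorem 2.1(i) completes the proof. □

## 5 Lower Bounds

All our lower bounds come from a set of $O(N)$ weighted vectors in $\mathbb R^r$ with $N^{r-1}$ nearly singular bases. The weights are chosen so that each of these bases gives the largest multiplier for a suitable objective function. In this section, the constants in $O(\cdot)$ depend only on $r$.

### 5.1 The Configuration

Let $r\ge2$, $N\ge2$ and $K\ge6rN^2$ be integers. Let $G\subset\mathbb R^{r-1}\times\mathbb R$ consist of the following $2(r-1)N$ vectors, with the indicated weights:
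$$
\begin{aligned}
g_{j,s}&:=(e_j,\ s), & w(g_{j,s})&:=N^2+1-s^2, && j\in[r-1],\ s\in[N],\\
g_{0,s}&:=(-\mathbf 1,\ K^{-1}-s),\quad & w(g_{0,s})&:=K-(r-1)(N^2+1),\quad && s\in[(r-1)N].
\end{aligned}
$$
All weights lie in $[1,K]$. The first subscript divides $G$ into $r$ *groups*. The *cost* of a representation $y=\sum_g\varphi_g\,g$ is $\sum_gw(g)\varphi_g$. If $\varphi\ge0$, this is the $\ell_1$-norm of the corresponding multiplier for the rows $g/w(g)$.

For $i\in[N]^{r-1}$, put
$$
G_i:=\{g_{1,i_1},\dots,g_{r-1,i_{r-1}},\ g_{0,\|i\|_1}\}.
$$
Then
$$
\sum_{g\in G_i}g=(0,K^{-1}), \tag{5}
$$
so $G_i$ is a basis of $\mathbb R^r$. Given probability vectors $\rho_j=(\rho_{j,0},\dots,\rho_{j,N})$, $j\in[r-1]$, define
$$
q(\rho):=(0,K)-\sum_{j=1}^{r-1}\sum_{s=0}^N\rho_{j,s}\,(2se_j,\ s^2),\qquad
\Delta_i(\rho):=\sum_{j=1}^{r-1}\sum_{s=0}^N\rho_{j,s}(s-i_j)^2.
$$

**Lemma 5.1** *For every such $\rho$, the following statements hold.*

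(i) *The coordinates of $q(\rho)$ in each basis $G_i$ are positive, and their cost is*
$$
K^3-K^2\Delta_i(\rho)+O(KN^4).
$$

(ii) *In every other basis contained in $G$, the representation of $q(\rho)$ has cost $O(K^2)$.*

(iii) *Let $i\ne\tilde\imath$ and $\eta\ge0$, and suppose that $g'v\le\eta$ for all $g\in G_i\cup G_{\tilde\imath}$. Then $|q(\rho)'v|=O(K\eta)$. If $\eta=0$, then $v=0$.*

*Proof* Write $q(\rho)=(z,\zeta)$. Then $\|z\|_\infty\le2N$ and $K-rN^2\le\zeta\le K$.

(i) The coefficient of $g_{0,\|i\|_1}$ is
$$
\varphi_0=K(\zeta-i'z)=K\big(K+\|i\|_2^2-\Delta_i(\rho)\big),
$$
and that of $g_{j,i_j}$ is $\varphi_0+z_j$. Since $\Delta_i(\rho)\le rN^2$, we have $\varphi_0\ge K^2/2>2N$, so all coefficients are positive. The weights in $G_i$ add up to $K-\|i\|_2^2$. The cost is therefore
$$
K\big(K-\|i\|_2^2\big)\big(K+\|i\|_2^2-\Delta_i(\rho)\big)+O(N^3),
$$
and expanding the product proves (i).

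(ii) We first show that any other basis has determinant at least $1/2$ in absolute value. Its projection onto the first $r-1$ coordinates spans $\mathbb R^{r-1}$, so it meets at least $r-1$ groups.

If it meets all $r$ groups, it has the form $\{g_{1,i_1},\dots,g_{r-1,i_{r-1}},g_{0,s}\}$ with $s\ne\|i\|_1$. Its determinant is then $\pm(\|i\|_1-s+K^{-1})$. If it meets exactly $r-1$ groups, two of its vectors differ by $(0,l)$ for a nonzero integer $l$. Any $r-1$ of the vectors $e_1,\dots,e_{r-1},-\mathbf 1$ have determinant $\pm1$, so the basis has determinant $\pm l$.

Replacing one vector of the basis by $q(\rho)$ gives a determinant of size $O(K+N^2)=O(K)$. By Cramer's rule, the coordinates are $O(K)$, and so the cost is $O(K^2)$.

(iii) Choose $j$ with $i_j\ne\tilde\imath_j$, and exchange the vectors of group $j$ between $G_i$ and $G_{\tilde\imath}$. By (5), the two resulting sets have sums $(0,K^{-1}\pm(i_j-\tilde\imath_j))$. Adding the inequalities over each set yields $|v_r|\le2r\eta$.

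The inequalities for $G_i$ now bound each of $v_1,\dots,v_{r-1}$ and $-\sum_{l<r}v_l$ from above by $O(N\eta)$. Hence $|v_l|=O(N\eta)$ for $l<r$. Both assertions follow, since $N^2\le K$. □

### 5.2 The Number of Calmness Moduli

The next result is unconditional. It allows test points anywhere in $\operatorname{dom}\mathcal F$, whether or not they satisfy SCQ.

**Theorem 5.1** *For all $r,N\ge2$, there is a system of $m=2(r-1)N$ inequalities in $\mathbb R^r$, with $\mathcal F(0)=\{0\}$, such that every test set at $\bar b=0$ has at least*
$$
N^{r-1}=\Big(\frac m{2(r-1)}\Big)^{r-1}
$$
*points.*

*Proof* Take the rows $g/w(g)$, $g\in G$, with $K$ sufficiently large in terms of $r$ and $N$. Lemma 5.1(iii) gives $\mathcal F(0)=\{0\}$. All constraints are active at this point, so $\Lambda(c,b)\subset\Lambda(c,0)$ for every solvable $(c,b)$.

For $i\in[N]^{r-1}$, let $\rho^i$ be given by $\rho^i_{j,i_j}=1$ for all $j$, and put $c^i:=-q(\rho^i)$. Then $\Delta_{\tilde\imath}(\rho^i)=\|i-\tilde\imath\|_2^2$. Every independent subset of $G$ extends to a basis within $G$. Thus, by Lemma 5.1(i) and (ii), $k^+(c^i,0)$ is attained at only one basic multiplier. Its support is $G_i$, and its norm is at least $K^3/2$.

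Say that $b\in\operatorname{dom}\mathcal F$ *serves* $i$ if $\operatorname{clm}\vartheta^R_{c^i}(b)\ge k^+(c^i,0)$. A test set contains a point serving each $i$, so it suffices to show that no point serves two indices.

If $b$ serves $i$, then $k^+(c^i,b)\ge k^+(c^i,0)$ by Theorem 2.1(i). The multiplier just described must then belong to $\Lambda(c^i,b)$. Hence all constraints of $G_i$ are active at some $x^i\in\mathcal F(b)$. By (5), and because $G_i$ is a basis, $x^i$ is the unique maximizer of the last coordinate over $\mathcal F(b)$.

Suppose that $b$ also serves $\tilde\imath\ne i$. Then $x^{\tilde\imath}=x^i$. For any $\tilde b\in\operatorname{dom}\mathcal F$ and $x\in\mathcal F(\tilde b)$, we get
$$
g'(x-x^i)\le K\|\tilde b-b\|_\infty\quad\text{for all }g\in G_i\cup G_{\tilde\imath}.
$$
Lemma 5.1(iii) shows that $\mathcal F(b)=\{x^i\}$ and that $|(c^i)'(x-x^i)|=O(K^2)\|\tilde b-b\|_\infty$. Therefore $\operatorname{clm}\vartheta^R_{c^i}(b)=O(K^2)$. For large $K$ this is less than $K^3/2$, a contradiction. □

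**Remark 5.1** For these values of $m$, the bounds of Theorems 3.1(i) and 5.1 differ by a factor of at most $2(2\mathrm e)^{r-1}$, which does not depend on $m$.

### 5.3 The Running Time

We now embed $r$-OV in the computation of $k^+$. The basis $G_i$ selects $r-1$ of the vectors, and the multipliers of the constraints outside $I$ select the last one.

**Proposition 5.1** *Fix $r\ge2$, let $N$ be sufficiently large, and put $\tau:=N^{18}-N^{11}/4$. From an $r$-OV instance with $d\le N$ one can construct, in time $N\operatorname{poly}(d,\log N)$, a problem $(\bar c,0)$ of codimension $r$ with*
$$
m=\Theta(N),\qquad n=2r+d,\qquad L\le19\log_2N+O(1),\qquad\mathcal F^{\rm op}(\bar c,0)=\{0\}.
$$
*It satisfies $k^+(\bar c,0)\ge\tau+1$ if the instance is positive, and $k^+(\bar c,0)\le\tau$ otherwise.*

*Proof* Take $K:=N^6$. In $\mathbb R^n=\mathbb R^r\times\mathbb R^r\times\mathbb R^d$, use the rows
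$$
\begin{aligned}
&(g/w(g),\ 0,\ 0), && g\in G,\\
&h_{j,s}:=\big((2se_j,s^2),\ e_j,\ u_{j,s}\big), && j\in[r-1],\ s\in[N],\\
&h_{r,s}:=(0,\ e_r,\ u_{r,s}), && s\in[N],\\
&h_0:=(0,\ \mathbf 1,\ 0),\\
&(0,\ 0,\ e_l), && l\in[d],
\end{aligned}
$$
and define $-\bar c:=\big((0,K),\ \mathbf 1,\ (r-1)\mathbf 1\big)$. Numerators are $O(KN)$ and denominators are at most $K^2$, which gives the bound on $L$.

By Lemma 5.1(iii), the first block of every feasible point vanishes. The feasible point $(0,-\mathbf 1,-\mathbf 1)$ satisfies strictly all constraints not coming from $G$. Hence the codimension is $r$.

Denote the multiplier of $h_{j,s}$ by $\rho_{j,s}$. For every $j\in[r]$, let $\rho_{j,0}$ stand for the multiplier of $h_0$. Dual feasibility amounts to three conditions:

(a) Each $\rho_j$, $j\in[r]$, is a probability vector.

(b) $\sum_{j\in[r]}\sum_{s\in[N]}\rho_{j,s}u_{j,s}\le(r-1)\mathbf 1$, the slacks being the multipliers of the last $d$ rows.

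(c) The rows coming from $G$ give a nonnegative representation of $q(\rho):=q(\rho_1,\dots,\rho_{r-1})$.

By Lemma 5.1(i), condition (c) can be met for any $\rho$ satisfying (a). Choose $\rho_{j,1}=1/(2r)$ and $\rho_{j,0}=1-1/(2r)$ for all $j$. This gives a dual feasible point in which all slacks are positive. Since $\bar b=0$, the origin is optimal, and so is every dual feasible point. By complementarity, every optimal $x$ is orthogonal to the last $d$ rows and to all $h_{j,1}$. As its first block vanishes, $x=0$.

By (a) and (b), the rows not coming from $G$ contribute only $O(N)$ to the norm of any multiplier.

Suppose that $s_1,\dots,s_r$ satisfy (2). Set $\rho_{j,s_j}=1$ for all $j$, and represent $q(\rho)$ in $G_i$ with $i=(s_1,\dots,s_{r-1})$. The rows in the support are independent, by their block triangular form. Since $\Delta_i(\rho)=0$, Lemma 5.1(i) gives
$$
k^+(\bar c,0)\ge N^{18}-O(N^{10})\ge\tau+1.
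$$

Suppose now that the instance is not positive. We claim that, for every $\rho$ satisfying (a) and (b) and every $i\in[N]^{r-1}$,
$$
\Delta_i(\rho)\ge\sum_{j<r}(1-\rho_{j,i_j})\ge\frac1{N+1}. \tag{6}
$$
The first inequality is immediate. For the second, choose $s\in\{0,\dots,N\}$ with $\rho_{r,s}\ge1/(N+1)$. If $s=0$, then $1-\rho_{1,i_1}\ge\rho_{1,0}=\rho_{r,0}$. If $s\geq1$, there is a coordinate in which $u_{1,i_1},\dots,u_{r-1,i_{r-1}},u_{r,s}$ all equal $1$. In that coordinate, (b) gives
$$
\sum_{j<r}\rho_{j,i_j}+\rho_{r,s}\le r-1.
$$
This proves (6) in both cases.

For a basic multiplier, the representation in (c) is supported in a basis contained in $G$. Lemma 5.1(i), (ii) and inequality (6) therefore yield
$$
k^+(\bar c,0)\le\max\Big\{N^{18}-\frac{N^{12}}{N+1}+O(N^{10}),\ O(N^{12})\Big\}\le\tau.\qquad\square
$$

**Theorem 5.2** *Assume SETH, let $\delta>0$, and consider solvable rational problems of fixed codimension $r$.*

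(i) *If $r\ge2$, no algorithm computes $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)$ in time $O^*(m^{r-\delta})$.*

(ii) *If $r\ge3$, no algorithm computes in time $O^*(m^{r-1-\delta})$ a number $\tilde k$ with*
$$
2^{-L/2}\operatorname{lip}\vartheta^R_{\bar c}(\bar b)\le\tilde k\le\operatorname{lip}\vartheta^R_{\bar c}(\bar b).
$$

*Both statements remain true for problems with $\bar b=0$, optimal set $\{0\}$, $n=O(\log^2m)$ and $L=O(\log m)$.*

*Proof* We may assume that $\delta<1$. Take $d=\lceil\log_2^2N\rceil$.

(i) By Proposition 5.1 and Theorem 2.1(i), such an algorithm would decide $r$-OV in time $N^{r-\delta}\operatorname{poly}(\log N)$. This contradicts Theorem 2.2.

(ii) Apply Proposition 5.1 to an instance of $(r-1)$-OV. Let $a_t$ and $\bar c$ be the resulting data, and put $M:=N^{60}$. In $\mathbb R^{n+1}$, consider the rows
$$
(a_t,1)\ \ (t\in T),\qquad(0,-1/M),\qquad(0,1),
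$$
with zero RHS and objective vector $(\bar c,-\tau)$. The feasible set is $\mathcal F(0)\times\{0\}$, of codimension $r$, and the optimal set is $\{0\}$. The optimal multipliers are the triples $(\lambda,\alpha,\beta)\ge0$ such that
$$
\lambda\in\Lambda(\bar c,0),\qquad\|\lambda\|_1-\alpha/M+\beta=\tau.
$$

If $\alpha=0$, the triple has norm $\tau$. If $\alpha>0$, it is basic exactly when $\beta=0$ and $\lambda$ is basic, and then $\alpha=M(\|\lambda\|_1-\tau)$. Hence the new modulus is at least $M$ for a positive instance, and equals $\tau$ otherwise.

The new problem has $L=60\log_2N+O(1)$, so $2^{-L/2}M>\tau$ for large $N$. Comparing $\tilde k$ with $\tau$ would therefore decide $(r-1)$-OV in time $N^{r-1-\delta}\operatorname{poly}(\log N)$, again contradicting Theorem 2.2. □

**Corollary 5.1** *Endow $\mathbb R^n$ with the maximum norm, and consider only problems whose optimal set is nonempty and bounded. Then Theorems 3.1(ii), 4.1 and 5.2 hold, under their respective assumptions, with $\operatorname{lip}\vartheta^R(\bar c,\bar b)$ in place of $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)$.*

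*Proof* By Theorem 2.1, the two moduli differ by $\max\{\|x\|_\infty:x\in\mathcal F^{\rm op}(\bar c,\bar b)\}$. This nonnegative number is obtained exactly from $2n$ LP problems, and it vanishes for the problems used in Theorem 5.2. □

## 6 Conclusions

The formula of [1] holds without SCQ, but the cost of evaluating it depends on how badly SCQ fails. For fixed codimension $r$, we have shown the following.

- For $r\ge2$, order $m^{r-1}$ calmness moduli are sufficient, and in the worst case necessary, to recover the Lipschitz modulus for all objective functions (Theorems 3.1 and 5.1).
- Under SETH, the optimal exponent of $m$ for exact computation is $r$, for every $r\ge2$ (Theorems 3.1 and 5.2). Thus no alternative exact formula can be evaluated with a smaller exponent.
- Under SETH, for $r\ge3$, approximation lowers the exponent by exactly one. This is so both for an arbitrarily small fixed relative error and for an error factor $2^{L/2}$ (Theorems 4.1 and 5.2).

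The lower bounds on running time let $n$ grow polylogarithmically with $m$, and all our constructions use rows of different norms. We do not determine the optimal exponents when $n$ is also fixed, or when the rows are required to have unit norm.

## References

1. Gisbert, M.J., Cánovas, M.J., Parra, J., Toledo, F.J.: Lipschitz modulus of the optimal value in linear programming. J. Optim. Theory Appl. **182**, 133–152 (2019)
2. Gisbert, M.J., Cánovas, M.J., Parra, J., Toledo, F.J.: Calmness of the optimal value in linear programming. SIAM J. Optim. **28**, 2201–2221 (2018)
3. Li, W.: Sharp Lipschitz constants for basic optimal solutions and basic feasible solutions of linear programs. SIAM J. Control Optim. **32**, 140–153 (1994)
4. Cánovas, M.J., Gisbert, M.J., Klatte, D., Parra, J.: Projection-based local and global Lipschitz moduli of the optimal value in linear programming. J. Optim. Theory Appl. **193**, 280–299 (2022)
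5. Cánovas, M.J., López, M.A., Mordukhovich, B.S., Parra, J.: Subdifferentials and stability analysis of feasible set and Pareto front mappings in linear multiobjective optimization. arXiv:1907.09985 (2019)
6. Fukuda, K., Liebling, T.M., Margot, F.: Analysis of backtrack algorithms for listing all vertices and all faces of a convex polyhedron. Comput. Geom. **8**, 1–12 (1997)
7. Kleinert, T., Labbé, M., Plein, F., Schmidt, M.: There's no free lunch: on the hardness of choosing a correct big-M in bilevel optimization. Oper. Res. **68**, 1716–1721 (2020)
8. Li, X., Liu, K., You, K.: APX-hardness of computing Lipschitz constants for multi-parametric quadratic programs. arXiv:2606.03862 (2026)
9. Peña, J., Vera, J.C., Zuluaga, L.F.: New characterizations of Hoffman constants for systems of linear constraints. Math. Program. **187**, 79–109 (2021)
10. Cardinal, J., Ooms, A.: Sparse regression via range counting. arXiv:1908.00351 (2019)
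11. Har-Peled, S., Indyk, P., Mahabadi, S.: Approximate sparse linear regression. In: Proc. 45th ICALP (2018)
12. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of Web sources. In: Proc. 41st FOCS, pp. 86–92 (2000)
13. Gajentaan, A., Overmars, M.H.: On a class of $O(n^2)$ problems in computational geometry. Comput. Geom. **5**, 165–185 (1995)
14. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
15. de Berg, M., Cheong, O., van Kreveld, M., Overmars, M.: Computational Geometry: Algorithms and Applications, 3rd edn. Springer, Berlin (2008)
16. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
17. Williams, R.: A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci. **348**, 357–365 (2005)
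18. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
19. Vassilevska Williams, V.: On some fine-grained questions in algorithms and complexity. In: Proc. International Congress of Mathematicians, Rio de Janeiro (2018)
20. Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Q. **9**, 181–186 (1962)
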